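# Minimax Optimal Distribution-Free Two-Sample Testing under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private two-sample tests usually fix their bins in advance, and their minimax rates have so far agreed with those of goodness-of-fit testing. We study the distribution-free problem, where two laws on $[k]^d$ differ by $\rho$ on an unknown partition into $m$ boxes. This includes Kolmogorov–Smirnov separation. We determine the minimax sample size at privacy level $\alpha\le1$, up to constants depending only on $d$ and the error probabilities. For Kolmogorov–Smirnov separation on the line, with $k\ge1/\rho$, it is
$$\frac{\log^{2/3}k+\log^2(1/\rho)}{\alpha^2\rho^2}.$$
The lower bound covers all interactive protocols, and a sequentially interactive permutation test attains it. The first term disappears in the one-sample problem and becomes $\log^2k$ without interaction. Two-sample testing can thus be arbitrarily harder than goodness-of-fit testing while needing fewer observations than estimating a single quantile. We also obtain the trade-off between the two sample sizes and the rates for bounded densities.

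## 1 Introduction

An online service running an A/B test often knows little about where its measurements concentrate, or on what scale. Without privacy this causes no difficulty. The Kolmogorov–Smirnov (KS) test detects a gap $\rho$ between any two distribution functions with $O(\rho^{-2})$ observations, whether one or both distributions are unknown.

Under local differential privacy (LDP), each data owner releases only randomized messages, so nobody can rank the observations. Mun, Kwak and Kim (2024) instead map the data to the unit cube by a fixed transformation and use equal-sized bins. They prove that this is optimal over smoothness classes and leave data-adaptive binning as an open direction. We ask how well any private test can do when the informative bins are unknown.

### 1.1 Related Prior Work

Mun et al. (2024) and Kent, Berrett and Yu (2025) derive LDP two-sample rates for multinomials and smooth densities, the latter also with interaction. Both take their lower bounds from goodness-of-fit testing. Kent et al. observe that, in their settings, the two problems are equally hard and the larger sample does not help. Neither statement survives in our setting.

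Testing on an unknown partition is studied without privacy by Diakonikolas, Kane and Nikishkin (2015) and Diakonikolas, Kane and Liu (2024), and under central privacy by Sheffet and Omer (2024).

The closest LDP results concern thresholds on $[k]$. A distribution function can be estimated to accuracy $\rho$ with $O(\log^3k/(\alpha\rho)^2)$ owners (Cormode et al., 2019; Edmonds, Nikolov and Ullman, 2020). The latter paper also gives non-interactive lower bounds through factorization norms, of order $\log^2k$ for thresholds. These apply to refutation, a close relative of two-sample testing (Edmonds, Nikolov and Pitassi, 2022). The non-interactive part of our theorem refines these results, and our main contribution is the interactive part.

Aamand et al. (2025) show that sequentially interactive median estimation needs $\Theta(\log k/(\alpha\rho)^2)$ owners. Haghifam et al. (2026) find a $\log\log k$ dependence for a threshold test between two parties, each holding a whole data set.

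### 1.2 Techniques and Results

The exponent $2/3$ comes from balancing two costs. Take $d=1$, fix $\alpha$ and $\rho$, and put $L=\log k$. A pilot sample of size $r\ll L$ cannot reveal a bin boundary, which has $L$ bits. It can reveal $r$ short hashes of the boundary's prefixes. These let each owner guess its side of the boundary with advantage of order $r/L$. A test then needs $(L/r)^2$ further owners, and $r+(L/r)^2$ is smallest at $r\asymp L^{2/3}$. No protocol does better, because the $\ell^p$ norm of the Hilbert transform grows only linearly in $p$.

| Task on $[k]$, with $k\ge1/\rho$ | Required order of $n\alpha^2\rho^2$ | Source |
|---|---|---|
| One-sample KS testing | $\log^2(1/\rho)$ | Theorem 3.1 |
| **Two-sample KS testing** | $\log^{2/3}k+\log^2(1/\rho)$ | Corollary 3.2 |
| Median estimation, sequentially interactive | $\log k$ | Aamand et al. (2025) |
| Two-sample KS testing, non-interactive | $\log^2k$ | Theorem 3.1 |

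*Summary of our contributions.*

- **Optimal testing with unknown bins (Theorem 3.1, Corollary 3.2).** We find the minimax sample size in every fixed dimension, with no logarithmic gap, and quantify the value of a larger second sample.
- **Binning without estimating the bins (Lemma 3.3).** We construct a data-adaptive partition that the test can use although the curator need not learn its boundaries.
- **Continuous data (Theorem 4.1).** We find the exact order of dependence on a density bound. Without such a bound, no LDP two-sample test is uniformly consistent in KS distance.

Several tools are borrowed:

- Prefix hashing comes from greater-than protocols (Nisan, 1993) and private heavy hitters (Bassily et al., 2017). Our balls and rings resemble the decomposition of Arya et al. (1998).
- The final test combines public random projections (Acharya et al., 2019), Gaussian rounding (Rietz, 1974) and Levin's (1987) allocation of effort across scales.
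- The lower bound uses the product structure of transcripts (Duchi and Rogers, 2019; Joseph et al., 2019) and the operator-norm view of Edmonds et al. (2020). The Hilbert kernel is the classical witness for thresholds (Kwapień and Pełczyński, 1970).

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min(a,b)$ and $\log=\log_2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$ and the error probabilities $\gamma,\beta$. Functions and signed measures on a finite set are treated as vectors, and $1_D$ is the indicator of $D$. A *kernel* is a positive semidefinite matrix, and a *box* is a product of intervals. Powers of two include $1$.

### 1.4 Outline of the Paper

Section 2 sets up the problem. Section 3 gives the rates and the test, Section 4 treats densities, and Section 5 lists what remains open. The proofs are in the appendix.

## 2 Background

### 2.1 Two-Sample Testing under Interactive Local Differential Privacy

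There are $n_1$ owners with data from $P_Y$ and $n_2\ge n_1$ owners with data from $P_Z$, all independent.

**Definition 2.1 (LDP protocol).** A protocol is $\alpha$-LDP if, given the data $(x_j)$, its transcript $\tau$ has a density $\prod_jq_j(\tau,x_j)$ with respect to a fixed measure, where
$$0<q_j(\tau,x)\le e^\alpha q_j(\tau,x')\quad\text{for all }j,\tau,x,x'.$$

The factor $q_j$ collects the conditional probabilities of owner $j$'s messages. The definition covers fully interactive protocols, in which owners may speak repeatedly. A protocol is *sequentially interactive* if each owner speaks at most once. It is *non-interactive* if each owner sends one message that depends only on its datum, its own randomness and a public random seed.

### 2.2 Minimax Framework for Unknown Bins

For laws on $[k]^d$, define
$$D_m(P,Q)=\max_{\mathcal B}\ \frac12\sum_{B\in\mathcal B}|P(B)-Q(B)|,$$
where $\mathcal B$ ranges over partitions into at most $m$ boxes. The KS distance $\sup_t|P(X\le t)-Q(X\le t)|$ is at most $D_{d+1}$, since the complement of an orthant splits into $d$ boxes. If $d=1$ and $P-Q$ changes sign fewer than $m$ times, then $D_m$ is the total variation distance.

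Fix $\gamma,\beta>0$ with $\gamma+\beta<1$. A test *detects separation $\rho$* if it rejects with probability at most $\gamma$ whenever $P_Y=P_Z$, and at least $1-\beta$ whenever $D_m(P_Y,P_Z)\ge\rho$.

### 2.3 Permutation Testing Procedure

Our final statistic $T$ is computed from fresh pairs of owners, one from each sample, who use the same mechanism. The p-value is the fraction of all within-pair swaps of their messages that give a statistic at least $T$. Under the null, these swaps preserve the joint law conditionally on all earlier messages and public randomness. Rejecting when the p-value is at most $\gamma$ therefore has level $\gamma$ at every sample size.

## 3 Two-Sample Testing for Ordered Multinomials under LDP Constraint

### 3.1 Private Minimax Rates

Throughout this section, assume
$$0<\alpha\le1,\qquad 0<\rho\le3^{-d},\qquad m\ge d+1,\qquad k\ge m^2.$$
Set
$$L=\log k,\qquad r=\frac{n_2\alpha^2\rho^2}{m^2},\qquad \Lambda(x)=\frac{L}{1+r}+(L\wedge\log x).$$

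**Theorem 3.1 (Minimax rates with unknown bins).** There are constants $c,C>0$, depending only on $d,\gamma,\beta$, such that the following hold.

(a) If some $\alpha$-LDP protocol detects separation $\rho$, then $n_1\alpha^2\rho^2\ge c\,m\,\Lambda(1/\rho)^{2d}$.

(b) If $n_1\alpha^2\rho^2\ge C\,m\,\Lambda(m/\rho)^{2d}$, then a sequentially interactive $\alpha$-LDP permutation test detects separation $\rho$.

(c) For non-interactive protocols and any $n_2\ge n_1$, the condition $n_1\alpha^2\rho^2\ge c\,mL^{2d}$ is necessary and $n_1\alpha^2\rho^2\ge C\,mL^{2d}$ is sufficient.

With $m=d+1$, all three statements also hold for KS separation.

Parts (a) and (b) match for all $(n_1,n_2)$ when $\log m\lesssim\log(1/\rho)$, and in particular for KS separation. A curator who knows $P_Z$ can simulate the second sample, so the one-sample problem corresponds to $r=\infty$. The lower bound in that case is proved with a fixed $P_Z$.

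For equal sample sizes the bounds match for every $m$.

**Corollary 3.2 (Equal sample sizes).** The smallest $n=n_1=n_2$ at which an $\alpha$-LDP protocol detects separation $\rho$ satisfies
$$n^*\asymp\frac{m}{\alpha^2\rho^2}\,\min\Big\{(m\log k)^{\frac{2d}{2d+1}}+\log^{2d}(1/\rho),\ \ \log^{2d}k\Big\}.$$

We outline the proof, which is given in Appendix E.

- **Lower bound.** Both laws place mass at all scales around hidden points, and they differ in how this mass is divided between the sides of each point. The transcript carries $O(r)$ bits about each point. Hölder's inequality with $p\asymp1+r$ bounds the benefit of this information.
- **Upper bound.** A pilot study on the larger sample produces one kernel per coordinate. We then run a permutation test with their tensor product.

### 3.2 Privacy Mechanisms and Testing Procedure for the Upper Bound

*Privacy mechanisms.* Fix $\eta\in(0,1/2]$, and let $\bar L$ be the least power of two with $\bar L\ge\lceil L\rceil+2\log(1/\eta)$. Each owner writes each coordinate in binary and appends private uniform bits to reach length $\bar L$. In the lexicographic order, boxes remain boxes with the same probabilities. All marginal atoms now have mass at most $\eta^2$.

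A *node* $v$ of level $|v|$ is a prefix of length $|v|$, identified with the interval of strings extending it. Write $x_{\le j}$ for the level-$j$ node containing $x$, and $\operatorname{sib}(v)$ for $v$ with its last bit flipped.

The pilot treats one coordinate, whose law under $P_Z$ we call $M$. It takes as a parameter a power of two $\ell\le\bar L$. Put $\mu_i=\eta(10/9)^i$, and let $S$ be the least integer with $\mu_S\ge1$. For $i\in[S]$, define:

- $\ell_i$, the least power of two with $\ell_i\ge0.9^i\ell$;
- $G_i$, the set of multiples of $\ell_i$ in $[0,\bar L]$;
- $r_i=\bar L/\ell_i$ and $\epsilon_i=2^{-i}$.

Stages run in the order $i=S,\dots,1$, so the grids $G_i$ are nested and become coarser.

**Definition 3.1 (Query).** The curator announces disjoint sets, called *cells*, and labels the points of each cell using at most $H$ labels. Fresh owners report their cell and label, or a dummy symbol, by RAPPOR (Erlingsson et al., 2014): each bit of the one-hot encoding is flipped with probability $1/(1+e^{\alpha/2})$. At stage $i$, a query with error probability $\zeta$ uses $O(\log(2H/\zeta)/(\alpha\mu_i)^2)$ owners.

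By Hoeffding's inequality and a union bound, for each fixed cell, all label masses are estimated within $\mu_i/100$ with conditional probability at least $1-\zeta$. We then call the query *accurate* on that cell. One query serves all cells simultaneously.

We also use *bisection* on an increasing list of at most $r_i+1$ levels. The first level is declared to pass and the last to fail. After at most $\lceil\log r_i\rceil$ tests, bisection returns two consecutive levels, of which the former passes and the latter fails. This requires no monotonicity.

**Definition 3.2 (Implicit partition).** Cells are either *balls*, which are nodes, or *rings*, which are constructed below. Initially the root is the only cell. Stage $i$ discards all one-point balls and then performs three steps.

1. *Find a heavy level in each ball $u$.* Bisect the list consisting of $|u|$ and the larger elements of $G_i$. To test level $j$, give the level-$j$ nodes independent uniform labels among $\lceil124r_i/\epsilon_i\rceil$ values, and query with error probability $\epsilon_i/r_i$. The level passes if some label has estimated mass at least $0.8\mu_i$. Let $j^*$ be the passing level returned.

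   To *broadcast* a public function $F$ in $u$, label each $x\in u$ by $F(x_{\le j^*}0\cdots0)$, query, and publish the label with the largest estimated mass. If $j^*=|u|$, the label is constant on $u$ and is published directly.

2. *Turn each ball into a ring.* Give all nodes fresh independent uniform hashes $h(v)\in[2^i]$. Broadcast $F(y)=(h(y_{\le j}))_{j\in G_i,\,j>|u|}$ with error probability $\epsilon_i$. Let $e(x)$ be the first such $j$ at which $h(x_{\le j})$ differs from the published value. Discard the points of $u$ that have no such $j$. The remaining points form a ring with *exit function* $e$.

3. *Split every ring $R$, old or new.* Bisect $G_i$, where $j$ passes if the estimated mass of $R\cap\{e\le j\}$ is at most $\mu_i/2$. Each query has error probability $\epsilon_i/r_i$. Let $a<b$ be the levels returned. Output the rings $R\cap\{e\le a\}$ and $R\cap\{e>b\}$, which inherit $e$. The remainder $R^\circ=R\cap\{a<e\le b\}$ is a union of level-$b$ nodes. Output each of them as a ball.

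A ring surrounds a point that the curator does not know. The next phase tells its owners, weakly, which side of that point they are on.

**Definition 3.3 (Side features).** Fix $\epsilon\in(0,1)$. After all stages are complete, do the following independently for each stage $i'$. Draw independent uniform signs $\xi(v)$ for all nodes. For each $b\in G_{i'}\setminus\{0\}$, draw an independent uniform integer $J_b\in(b-\ell_{i'},b]$. In every ball processed at stage $i'$, broadcast
$$\sigma(y)=\big(\xi(\operatorname{sib}(y_{\le J_b}))\big)_b$$
with error probability $\epsilon$, and call the published word $\hat\sigma$.

Let $R$ be a ring whose exit function was created in that ball. Put $R_b=R\cap\{e=b\}$, and for $s\in\{0,1\}$ define
$$\phi_{R,s}(x)=\sum_b1\{x\in R_b,\ x_{J_b}=s\}\,\xi(x_{\le J_b})\,\hat\sigma_b,\qquad
V_R=\frac1{\ell_{i'}}\sum_b\ \sum_{b-\ell_{i'}<|v|\le b}1_{R_b\cap v}1_{R_b\cap v}^\top .$$

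Call the sets $R^\circ\cap v$ with $a<|v|\le b$, over all splits in Step 3, the *visible sets*. The pilot outputs the publicly known kernel
$$\hat K=\sum_{D\text{ visible}}1_D1_D^\top+\sum_{i=1}^S\ell_i\sum_{\substack{R\text{ a ring output}\\\text{at stage }i}}\Big(\phi_{R,0}\phi_{R,0}^\top+\phi_{R,1}\phi_{R,1}^\top+V_R\Big).$$

**Lemma 3.3 (Pilot guarantee).** Let $\Lambda_0=\sum_{i=1}^S\ell_i\le18\ell+S$. The pilot uses at most $C(\epsilon)\bar L/(\ell\alpha^2\eta^2)$ owners, and $\hat K(x,x)\le3\Lambda_0$ for all $x$. There is a family $\mathcal D$ of sets with weights $w_D>0$, determined by $M$ and the transcript of Definition 3.2, with the following properties.

(i) Every fixed interval $I$ contains disjoint members of $\mathcal D$ with $\sum1/w_D\le16\Lambda_0$, whose union $\tilde I$ satisfies $\mathbb E\,M(I\setminus\tilde I)\le25\eta$.

(ii) Condition on that transcript and let $K^*=\sum_{D\in\mathcal D}w_D1_D1_D^\top$. For every fixed positive semidefinite $A$, with probability at least $1-3\epsilon$,
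$$\operatorname{tr}(AK^*)\le(4/\epsilon)\operatorname{tr}(A\hat K).$$

*Testing procedure.* Let $K$ be a kernel with $K(x,x)\le1$, and let $\delta\in(0,1]$. Raise the diagonal of $K$ to $1$. For each integer $j\ge0$ with $2^j\delta\le16$, form $B_j$ batches of $N_j$ fresh pairs, where
$$B_j=\big\lceil5\cdot2^{3j/2}\ln(4/\beta)\big\rceil,\qquad N_j=\big\lceil C_0(j+1)4^{-j}/(\alpha\delta)^2\big\rceil.$$

Each batch receives an independent public function $g=\operatorname{sign}(G)$, with $G\sim N(0,K)$. Its owners report $g(X)$, flipped with probability $1/(1+e^\alpha)$. In each batch, divide the absolute difference of the two group means by $t_j=\tanh(\alpha/2)2^j\delta/16$. Let $T$ be the largest of these ratios, calibrated as in Section 2.3.

**Lemma 3.4 (Kernel test).** For $C_0=C_0(\gamma,\beta)$ large enough, this test uses $\lesssim(\alpha\delta)^{-2}$ pairs. It has power at least $1-\beta/2$ whenever $\Delta=P_Z-P_Y$ satisfies $\Delta^\top K\Delta\ge\delta^2$.

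Every owner speaks at most once, by RAPPOR or randomized response. The whole procedure is therefore $\alpha$-LDP and sequentially interactive.

## 4 Two-Sample Testing for Bounded Densities under LDP

Smoothness classes usually include a bound on the densities, which is absorbed into the constants. The next theorem shows how the difficulty depends on that bound.

**Theorem 4.1 (Minimax rates for KS testing of densities).** Let $\alpha\le1$, $\rho\le3^{-d}$ and $\Gamma\ge2$. Consider laws on $[0,1]^d$ with densities at most $\Gamma$. The smallest $n=n_1=n_2$ at which an $\alpha$-LDP protocol detects KS separation $\rho$ satisfies
$$n^*\asymp\frac{(\log\Gamma)^{\frac{2d}{2d+1}}+\log^{2d}(1/\rho)}{\alpha^2\rho^2}.$$
For non-interactive protocols it is of order $\log^{2d}(\Gamma/\rho)/(\alpha\rho)^2$.

Letting $\Gamma\to\infty$ shows that no finite sample size suffices over all continuous laws. Thus the distribution-free power guarantee of the classical two-sample KS test has no locally private counterpart.

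## 5 Discussion

We have determined the cost of not knowing the informative bins in private two-sample testing. That cost cannot be seen through a reduction from goodness-of-fit testing. For fixed $m$ and $\rho$ and large $k$, it is also far below the cost of estimating the bin boundaries.

Some questions remain. For very unequal samples with $m$ superpolynomial in $1/\rho$, Theorem 3.1 leaves a gap between $\log(1/\rho)$ and $\log(m/\rho)$. We have not determined the rates for $\alpha>1$, for $k<m^2$, or for non-interactive protocols without a public seed. Our construction is designed for sample complexity. We have not optimized its computation or constants, and we have not evaluated it numerically.

## References

Aamand, A., Boninsegna, F., Gentle, A., Imola, J., and Pagh, R. (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.

Acharya, J., Canonne, C. L., Freitag, C., and Tyagi, H. (2019). Test without trust: Optimal locally private distribution testing. *AISTATS*.

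Arya, S., Mount, D. M., Netanyahu, N. S., Silverman, R., and Wu, A. Y. (1998). An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 45.

Bañuelos, R. and Kwaśnicki, M. (2019). On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Math. J.*, 168.

Bassily, R., Nissim, K., Stemmer, U., and Thakurta, A. (2017). Practical locally private heavy hitters. *NeurIPS*.

Cormode, G., Kulkarni, T., and Srivastava, D. (2019). Answering range queries under local differential privacy. *Proc. VLDB Endowment*, 12.

Diakonikolas, I., Kane, D. M., and Liu, S. (2024). Testing closeness of multivariate distributions via Ramsey theory. *STOC*.

Diakonikolas, I., Kane, D. M., and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*.

Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

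Edmonds, A., Nikolov, A., and Pitassi, T. (2022). Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439.

Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Erlingsson, Ú., Pihur, V., and Korolova, A. (2014). RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*.

Haghifam, M., Patel, K. K., Blum, A., Fanti, G., and Ziani, J. (2026). Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599.

Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

Kent, A., Berrett, T. B., and Yu, Y. (2025). Locally differentially private two-sample testing. arXiv:2505.24811.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34.

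Levin, L. A. (1987). One way functions and pseudorandom generators. *Combinatorica*, 7.

Mun, J., Kwak, S., and Kim, I. (2024). Minimax optimal two-sample testing under local differential privacy. arXiv:2411.09064.

Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1.

Rietz, R. E. (1974). A proof of the Grothendieck inequality. *Israel J. Math.*, 19.

Sheffet, O. and Omer, D. (2024). Differentially private equivalence testing for continuous distributions and applications. *NeurIPS*.

## A Overview of Appendix

Appendix B contains two lemmas for the lower bound. Appendices C and D analyze the pilot and the kernel test. Appendix E proves Theorem 3.1, and Appendix F derives its consequences.

## B Preliminary Results

### B.1 Moments of the Hilbert Transform

For an integer $N\ge1$, let $\psi(y)=1/y$ for integers with $1\le|y|\le N$, and $\psi(y)=0$ otherwise. Put $\psi_t(x)=\prod_{c=1}^d\psi(x_c-t_c)$.

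**Lemma B.1.** Let $|g|\le1$ on $[3N]^d$, and let $t$ be uniform on $\{N+1,\dots,2N\}^d$. Then for $p\ge2$,
$$(\mathbb E|\langle g,\psi_t\rangle|^p)^{1/p}\le(6p)^d.$$

*Proof.* For $p\ge2$, convolution with $1\{y\ne0\}/y$ has norm $\pi\cot(\pi/(2p))\le2p$ on $\ell^p(\mathbb Z)$ (Bañuelos and Kwaśnicki, 2019). Only lags $|y|<2N$ occur here. Removing the lags $N<|y|<2N$ changes the norm by at most $\sum_{N<|y|<2N}1/|y|\le2$.

The one-dimensional operator therefore has norm at most $3p$. Applying it in each coordinate gives
$$\sum_t|\langle g,\psi_t\rangle|^p\le(3p)^{dp}(3N)^d.$$
Divide by $N^d$ and use $3^{1/p}\le2$. ∎

### B.2 Divergences between Transcripts

For an $\alpha$-LDP protocol on a finite domain, with $\alpha\le1$, define
$$g_{j,\tau}(x)=\frac{q_j(\tau,x)}{\min_{x'}q_j(\tau,x')}-1\in[0,2\alpha].$$

**Lemma B.2.** Let $\mathbb P$ and $\mathbb P'$ be the transcript laws when the $n$ owners have independent data with laws $(\nu_j)$ and $(\nu_j')$, respectively. Then
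$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_j\mathbb E_{\mathbb P}\langle g_{j,\tau},\nu_j'-\nu_j\rangle^2.$$
If $\mathrm{TV}(\nu_j,\nu_j')\le\theta$ for all $j$, then also $\mathbb E_{\mathbb P}(d\mathbb P'/d\mathbb P)^2\le\exp(4n\alpha^2\theta^2)$.

*Proof.* The likelihood ratio is $\prod_j(1+u_j)$, where
$$u_j=\frac{\langle q_j(\tau,\cdot),\nu_j'-\nu_j\rangle}{\langle q_j(\tau,\cdot),\nu_j\rangle}.$$
These satisfy $|u_j|\le|\langle g_{j,\tau},\nu_j'-\nu_j\rangle|$ and $u_j\ge e^{-1}-1$.

For any set $J$ of owners, $\prod_{j\in J}(1+u_j)$ is the likelihood ratio obtained by changing only their laws, so it has mean one. Induction on $|J|$ gives $\mathbb E_{\mathbb P}\prod_{j\in J}u_j=0$ for every nonempty $J$.

Since $u-\ln(1+u)\le u^2$ for $u\ge e^{-1}-1$, we get
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_j\mathbb E_{\mathbb P}[u_j-\ln(1+u_j)]\le\sum_j\mathbb E_{\mathbb P}u_j^2.$$
For the second claim, $|u_j|\le2\alpha\theta$, and so
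$$\mathbb E_{\mathbb P}\prod_j(1+u_j)^2\le\mathbb E_{\mathbb P}\prod_j(1+4\alpha^2\theta^2+2u_j)=(1+4\alpha^2\theta^2)^n.\qquad∎$$

## C Proof of Lemma 3.3

### C.1 Sample Size and Diagonal

Stage $i$ makes $O(\log r_i)$ queries with $\log(2H/\zeta)=O(i+\log r_i)$. Its two broadcasts have at most $2^{ir_i}$ and $2^{r_i}$ labels. It therefore uses at most $C(\epsilon)\,ir_i/(\alpha\mu_i)^2$ owners. As $r_i\le(10/9)^i\bar L/\ell$, the total is at most
$$C(\epsilon)\frac{\bar L}{\ell\alpha^2\eta^2}\sum_{i\ge1}i\,0.9^i,$$
and the series converges.

At stage $i$, a point lies in at most $\ell_i$ visible sets and in at most one output ring $R$. On that ring, $\phi_{R,0}^2+\phi_{R,1}^2=1$ and $V_R(x,x)=1$. Hence $\hat K(x,x)\le3\Lambda_0$.

### C.2 Masses of the Cells

Call the root *good*. A good cell *fails* at stage $i$ if either of the following occurs:

- a query of that stage is inaccurate on the cell, or on the ring into which it is turned;
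- in some test of Step 1, the sum $Z$ of $M(v)M(v')$, over ordered pairs of distinct nodes of the cell sharing a label, exceeds $(0.09\mu_i)^2$.

The cells output from a good cell that does not fail are good. We prove by induction that, at the start of stage $i$,
$$M(u)\le\mu_i\ \text{ for good balls},\qquad M(R)\le0.9\mu_i\ \text{ for good rings}.\tag{1}$$
The case $i=0$ refers to the final cells. The claim holds for $i=S$.

Assume (1) at stage $i$. Then $\mathbb EZ\le\mu_i^2\epsilon_i/(124r_i)$, so Markov's inequality gives $\mathbb P(Z>(0.09\mu_i)^2)\le\epsilon_i/r_i$. Each bisection makes at most $r_i$ tests. Consequently, given the past, a good cell fails with probability at most $4\epsilon_i$. Now consider a good cell that does not fail.

*Step 1.* Suppose a label has mass $p$ and its heaviest node has mass $p_0$. Then $Z\ge p(p-p_0)\ge(p-p_0)^2$. A tested level that passes has a label of mass at least $0.79\mu_i$, and hence a node of mass at least $0.7\mu_i$.

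So there is a unique level-$j^*$ node $w\subseteq u$ such that $w=u$ or $M(w)\ge0.7\mu_i$. In either case $M(u\setminus w)\le0.3\mu_i$. At the failing level returned, all nodes of $u$ have mass at most $0.81\mu_i$. For the last level $\bar L$, this follows from the bound on atoms.

*Step 2.* Call $z=w0\cdots0$ the *pivot*. In a broadcast, every point of $w$ has label $F(z)$. An accurate broadcast therefore publishes $F(z)$.

For $x\ne z$, let $e^*(x)$ be the first $j\in G_i$ with $x_{\le j}\ne z_{\le j}$. Different hashes imply different prefixes, so $e^*\le e$ on the ring. The node $x_{\le e^*(x)}$ either misses $w$ or lies within a node at the failing level. Hence
$$M(x_{\le e(x)})\le0.81\mu_i\quad\text{for all $x$ in the new ring}.\tag{2}$$
Descendant rings inherit $z$ and $e^*$ along with $e$.

*Step 3.* The ring being split has mass at most $\mu_i$. By accuracy, each output ring has mass at most $0.51\mu_i\le0.9\mu_{i-1}$. Each output ball has mass at most $0.9\mu_i=\mu_{i-1}$, by (2) for a new ring and by (1) for an old one. This completes the induction.

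### C.3 Proof of Part (i)

For a ring $R$ with pivot $z$, define its *halves*
$$R^0=\{x\in R:\ e(x)=e^*(x),\ x<z\},\qquad R^1=\{x\in R:\ e(x)=e^*(x),\ x>z\}.$$
Let $\mathcal D$ consist of the visible sets, with weight $1$, and the halves of the good rings output at each stage $i$, with weight $1/\ell_i$.

*Step 1: An ordered tree of pieces.* We define *pieces* recursively, starting from the root. Each piece is a good ball or a half of a good ring, and empty sets are omitted. A piece has no children if its cell fails or is a one-point ball. Otherwise:

- The children of a half $R^s$ are $R^s\cap\{e\le a\}$, the output balls contained in $R^s$, and $R^s\cap\{e>b\}$.
- The children of a ball are obtained by applying the same rule to both halves of the ring into which it is turned.

On an output ball we have $e^*\le e\le b$, so $e$, $e^*$ and the side of $z$ are all constant there. The children of a half therefore partition it.

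On either side of $z$, the function $e^*$ is nondecreasing toward $z$. So the children of a half occur in the order listed as one moves toward $z$. Call the smallest interval containing a set its *hull*. By induction, the pieces at any one stage have disjoint hulls.

*Step 2: The cover.* Call a piece *active* if its hull contains an endpoint of $I$. The root is active, and each stage has at most two active pieces. An inactive piece either lies in $I$ or misses $I$.

For each active piece at stage $i$, we cover its inactive children that lie in $I$. At most four of them are halves of rings, and we select these directly.

The others are balls. Let $J\subseteq I$ be the hull of those on one side of $z$, if there are any. A child lying between two such balls is itself such a ball, so $J$ misses the hulls of all other children.

These balls have $e^*>a$, and $a$ belongs to the grid defining $e^*$ because the grids are nested. Hence $J\subseteq z_{\le a}\setminus\{z\}$. Also, $J$ is a union of level-$b$ nodes. Its maximal nodes $v$ therefore have levels in $(a,b]$, with at most two at each level. Select the corresponding visible sets $R^\circ\cap v$. They are disjoint, lie in $J$ and cover the balls in question.

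The sets selected for an active piece lie in its hull and miss the hulls of its active children. So all selected sets, over all stages, are disjoint subsets of $I$. Each active piece contributes at most $4\ell_i+4\ell_i$ to $\sum1/w_D$, for a total of at most $16\Lambda_0$.

*Step 3: The uncovered mass.* A point of $I$ can remain uncovered in only three ways.

- It lies in an active piece whose cell fails. At stage $i$ this has expected mass at most $4\epsilon_i\mu_i$ per piece.
- It lies in an active ball that does not fail, but in none of its children. Then it is the pivot, or the ball is a single point, or $h(x_{\le e^*(x)})=h(z_{\le e^*(x)})$. The hash is drawn after $z$ is determined, so the expected mass is at most $\eta^2+\epsilon_i\mu_i$ per piece.
- It lies in an active piece after stage $1$. By (1), this has mass at most $\eta$ per piece.

Since $\sum_i\epsilon_i\mu_i\le1.25\eta$ and $S\eta\le4$, we obtain
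$$\mathbb E\,M(I\setminus\tilde I)\le2\Big(5\sum_i\epsilon_i\mu_i+S\eta^2+\eta\Big)\le25\eta.$$

### C.4 Proof of Part (ii)

Condition on the transcript of Definition 3.2, and write $\|f\|_A^2=f^\top Af$. Let $R$ be a good ring output at stage $i$, whose exit function was created at stage $i'\ge i$. Define $\phi^*_{R,s}$ like $\phi_{R,s}$, but with the correct word $\sigma(z)$ in place of $\hat\sigma$.

The mean of $\xi(x_{\le j})\xi(\operatorname{sib}(z_{\le j}))$ is $1$ if $j$ is the first position where $x$ and $z$ differ, and $0$ otherwise. That position lies in $(b-\ell_{i'},b]$ exactly when $e^*(x)=b$. At that position, $x_j=0$ exactly when $x<z$. Hence
$$\mathbb E\phi^*_{R,s}=1_{R^s}/\ell_{i'}.\tag{3}$$

The summands of $\phi^*_{R,s}$ for different $b$ are independent, because they involve disjoint sets of levels. Bound the variance of each by its second moment. In that moment the common factor $\sigma_b(z)$ squares to one, and the signs $\xi(v)$ are orthonormal. This gives
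$$\sum_s\mathbb E\|\phi^*_{R,s}-\mathbb E\phi^*_{R,s}\|_A^2\le\operatorname{tr}(AV_R).\tag{4}$$

In the sums below, $R$ ranges over the good rings output at stage $i$. Put
$$Q=\sum_{i,R,s}\ell_i\|\mathbb E\phi^*_{R,s}\|_A^2.$$
By (3) and $\ell_{i'}\le\ell_i$, the halves contribute at most $Q$ to $\operatorname{tr}(AK^*)$.

Each ring has $\hat\sigma\ne\sigma(z)$ with probability at most $\epsilon$, and the terms of $Q$ are deterministic under our conditioning. By Markov's inequality, the rings with the correct word carry at least $Q/2$ with probability at least $1-2\epsilon$. By (4) and Markov's inequality, with probability at least $1-\epsilon$,
$$\sum_{i,R,s}\ell_i\|\phi^*_{R,s}-\mathbb E\phi^*_{R,s}\|_A^2\le\frac1\epsilon\sum_{i,R}\ell_i\operatorname{tr}(AV_R).$$

On both events, the triangle inequality applied to the rings with the correct word gives
$$\frac Q2\le2\sum_{i,R,s}\ell_i\|\phi_{R,s}\|_A^2+\frac2\epsilon\sum_{i,R}\ell_i\operatorname{tr}(AV_R).$$
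The visible sets contribute equally to $K^*$ and $\hat K$, so part (ii) follows. ∎

## D Proof of Lemma 3.4

Raising the diagonal can only increase $\kappa^2=\Delta^\top K\Delta$, so $\kappa\ge\delta$. Let $W=|\langle g,\Delta\rangle|\le2$. Since $\mathbb E[\operatorname{sign}(G_x)G_y]=\sqrt{2/\pi}\,K(x,y)$, Hölder's inequality gives
$$\sqrt{2/\pi}\,\kappa^2=\mathbb E[\langle g,\Delta\rangle\langle G,\Delta\rangle]\le(\mathbb EW^{4/3})^{3/4}\,3^{1/4}\kappa.$$
Thus $\mathbb EW^{4/3}\ge(\delta/2)^{4/3}$.

It follows that some $j\ge0$ satisfies $\mathbb P(W\ge2^j\delta/8)\ge2^{-3j/2}/5$. Otherwise,
$$\mathbb EW^{4/3}\le(\delta/8)^{4/3}\Big(1+\frac15\sum_{j\ge0}2^{4(j+1)/3-3j/2}\Big)<6(\delta/8)^{4/3}<(\delta/2)^{4/3}.$$
This $j$ has $2^j\delta\le16$. With probability at least $1-\beta/4$, one of its $B_j$ batches has an expected mean difference of absolute value $\tanh(\alpha/2)W\ge2t_j$.

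By Hoeffding's inequality, a batch difference deviates from its mean by at least $t_j$ with probability at most
$$2\exp(-N_jt_j^2/8)\le2e^{-cC_0(j+1)},$$
where $c>0$ is absolute. The same bound holds under random swaps, conditionally on the messages, and there the mean is zero.

Choose $C_0$ so that $\sum_j2B_je^{-cC_0(j+1)}\le\gamma\wedge(\beta/4)$. Then $T\ge1$ with probability at least $1-\beta/2$, and $T\ge1$ forces the p-value to be at most $\gamma$. The number of pairs is
$$\sum_jB_jN_j\lesssim(\alpha\delta)^{-2}\sum_j(j+1)2^{-j/2}\lesssim(\alpha\delta)^{-2}.\qquad∎$$

## E Proof of Theorem 3.1

### E.1 Upper Bound

Take $\eta=\beta\rho/(200md)$ and $\epsilon=\beta/(12d)$. Run Definition 3.2 for each coordinate $c$, and then Definition 3.3 for each coordinate, always with fresh owners from the second sample. Write $\Delta=P_Z-P_Y$ for the difference of the padded laws.

*Step 1: Separation for the kernels $K_c^*$.* Under the alternative there are at most $m$ disjoint boxes $B$ with $\sum_B\Delta(B)\ge\rho$. Replace each side $I$ of each box by $\tilde I$, obtaining $\tilde B\subseteq B$. Then
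$$\Delta(\tilde B)\ge\Delta(B)-P_Z(B\setminus\tilde B),\qquad\mathbb E\sum_BP_Z(B\setminus\tilde B)\le25md\eta.$$
By Markov's inequality, $\sum_B\Delta(\tilde B)\ge\rho/2$ with probability at least $1-\beta/4$.

The sets $\tilde B$ decompose into products $D_1\times\cdots\times D_d$. These products are disjoint, so no nonempty one is used twice. Their reciprocal weights $\prod_c1/w_{D_c}$ sum to at most $m(16\Lambda_0)^d$. The Cauchy–Schwarz inequality gives
$$\Delta^\top(K_1^*\otimes\cdots\otimes K_d^*)\Delta\ge\frac{\rho^2}{4m(16\Lambda_0)^d}.\tag{5}$$

*Step 2: Separation for the public kernels.* Replace $K_c^*$ by $\hat K_c$ for $c=1,\dots,d$ in turn. At step $c$, the quadratic form equals $\operatorname{tr}(AK_c^*)$ for a positive semidefinite $A$. This matrix is determined before Definition 3.3 is run for coordinate $c$, so Lemma 3.3(ii) applies.

Let $K=(3\Lambda_0)^{-d}\,\hat K_1\otimes\cdots\otimes\hat K_d$, whose diagonal is at most $1$. With overall probability at least $1-\beta/2$,
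$$\Delta^\top K\Delta\ge\delta^2:=\frac{\rho^2}{4m}\Big(\frac{\epsilon}{192\Lambda_0^2}\Big)^d.$$
By Lemma 3.4, the test has power at least $1-\beta$ using $\lesssim m\Lambda_0^{2d}/(\alpha\rho)^2$ pairs.

*Step 3: The non-interactive test.* Without a pilot or padding, let $\mathcal D$ be all nodes of $\{0,1\}^{\lceil L\rceil}$ with unit weights, and take $\hat K=K^*$ and $\Lambda_0=\lceil L\rceil+1$. Every interval is a disjoint union of at most $2\Lambda_0$ nodes, and $\hat K(x,x)=\Lambda_0$. Steps 1 and 2 then hold deterministically. This proves sufficiency in (c).

*Step 4: The choice of $\ell$.* The $d$ pilots use at most $C_1\bar Lm^2/(\ell\alpha^2\rho^2)$ owners, for some $C_1=C_1(d,\beta)\ge1$.

If $r<2C_1$ or $\log(m/\rho)>L$, then $\Lambda(m/\rho)\gtrsim L$, and Step 3 proves (b).

Otherwise, let $\ell$ be the least power of two with $\ell\ge2C_1\bar L/r$. Then $\ell\le\bar L$, the pilots use at most $n_2/2$ owners, and
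$$\Lambda_0\lesssim\bar L/r+\log(1/\eta)\lesssim\Lambda(m/\rho).$$
For $C$ large, the final test needs at most $n_1/2$ pairs. This proves (b). The statements for KS separation follow from $\mathrm{KS}\le D_{d+1}$.

### E.2 Lower Bound

*Step 1: Two families of alternatives.* Let $m'=\lfloor m/(d+1)\rfloor\asymp m$, and let $N\ge1$ satisfy $3Nm'\le k$. Place $m'$ disjoint translates of $[3N]^d$ along the first axis, and let $U$ be the uniform law on their union.

Independently for each cube $a$, draw $t_a$ uniformly from its central subcube of side $N$, and draw a uniform sign $s_a$. Put
$$\lambda=\sum_{y=1}^N\frac1y,\qquad\Delta_{t,s}=\frac{\rho}{m'\lambda^d}\sum_{a=1}^{m'}s_a\psi_{t_a}.$$
Each $\psi_{t_a}$ is supported in its cube and sums to zero. The measure $|\Delta_{t,s}|$ does not depend on $s$ and gives each cube mass $2^d\rho/m'$.

We use two choices of $N$ and of a base law $P_t$.

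- **Family I.** Take $N=\lfloor k/(3m')\rfloor$ and $P_t=(1-2^d\rho)U+|\Delta_{t,s}|$. Since $k/(3m')\ge2\sqrt k/3$, we have $N\ge1$ and $\lambda\gtrsim L$.
- **Family II.** Take $N=\lfloor k/(3m')\rfloor\wedge\lfloor\rho^{-1/d}/3\rfloor$ and $P_t=U$. Then $\lambda\gtrsim L\wedge\log(1/\rho)$. On the cubes, $U(x)\ge\rho/m'\ge|\Delta_{t,s}(x)|$.

In both families, $P_t+\Delta_{t,s}$ is a probability distribution.

Cut the domain into $m'$ slabs, each containing one cube. Split slab $a$ into its part $\{x\le t_a\}$ and $d$ further boxes. The first part has discrepancy $\pm\rho/m'$, and the whole slab has discrepancy zero. Thus $D_m(P_t+\Delta_{t,s},P_t)\ge\rho$. When $m=d+1$ there is only one slab, so the KS distance is also at least $\rho$.

*Step 2: Reduction to the Hilbert transform.* Let $\mathbb P_t$ be the transcript law when $P_Y=P_Z=P_t$. Let $\mathbb P_{t,s}$ be the law when $P_Y$ is changed to $P_t+\Delta_{t,s}$. If the test detects separation $\rho$, Pinsker's inequality gives
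$$\mathrm{KL}(\mathbb P_t\|\mathbb P_{t,s})\ge2(1-\gamma-\beta)^2\quad\text{for every }(t,s).$$

Apply Lemma B.2 and average over $(t,s)$. The law $\mathbb P_t$ does not involve $s$, so the cross terms vanish and
$$2(1-\gamma-\beta)^2\le\frac{\rho^2}{m'^2\lambda^{2d}}\sum_{j=1}^{n_1}\sum_{a=1}^{m'}\mathbb E_t\,\mathbb E_{\tau\sim\mathbb P_t}F_{j,a},\qquad F_{j,a}=\langle g_{j,\tau},\psi_{t_a}\rangle^2.\tag{6}$$

*Step 3: The value of interaction.* Fix $j$ and $a$. Let $t'$ be $t$ with $t_a$ replaced by an independent copy. Let $\mathbb E'$ denote expectation over $(t,t')$ and $\tau\sim\mathbb P_{t'}$. Under $\mathbb E'$, the point $t_a$ is independent of $\tau$. Lemma B.1 therefore gives, for every $p\ge1$,
$$(\mathbb E'F_{j,a}^p)^{1/p}\le4\alpha^2(12p)^{2d}.\tag{7}$$

Let $\mathcal L=d\mathbb P_t/d\mathbb P_{t'}$, so that $\mathbb E'\mathcal L=1$. In Family I we have $\mathrm{TV}(P_t,P_{t'})\le2^d\rho/m'$. Since $n_1+n_2\le2n_2$, Lemma B.2 gives $\mathbb E'\mathcal L^2\le e^{r_0}$ for some $0\le r_0\lesssim r$. In Family II we have $\mathcal L=1$, and we take $r_0=0$.

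Choose $p=2+r_0$, with conjugate exponent $p'\le2$. Interpolating between the first two moments gives $(\mathbb E'\mathcal L^{p'})^{1/p'}\le e^{r_0/p}\le e$. By Hölder's inequality and (7),
$$\mathbb E_t\,\mathbb E_{\tau\sim\mathbb P_t}F_{j,a}=\mathbb E'[\mathcal LF_{j,a}]\le4e\,\alpha^2\big(12(2+r_0)\big)^{2d}.\tag{8}$$

Substituting into (6) yields
$$n_1\alpha^2\rho^2\gtrsim m\Big(\frac{\lambda}{2+r_0}\Big)^{2d}.$$
Family I gives the term $L/(1+r)$, and Family II gives the term $L\wedge\log(1/\rho)$. This proves (a).

*Step 4: Non-interactive protocols.* Here $g_{j,\tau}$ depends only on the public seed and owner $j$'s message. Their joint law under $\mathbb P_t$ is at most $e^\alpha\le e$ times their joint law under $\mathbb P_{t'}$. By (7) with $p=1$, inequality (8) holds with $r_0=0$ in Family I as well. This proves necessity in (c). ∎

## F Proofs of Corollary 3.2 and Theorem 4.1

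### F.1 Proof of Corollary 3.2

Put $x=n\alpha^2\rho^2/m$, so that $r=x/m$ and $L/(1+r)\asymp L\wedge(mL/x)$. Up to constants, the condition $x\gtrsim(L/(1+r))^{2d}$ is equivalent to
$$x\gtrsim\Psi:=L^{2d}\wedge(mL)^{2d/(2d+1)}.$$
Since $\log^{2d}m\lesssim m^{2d/(2d+1)}$, we have $(L\wedge\log m)^{2d}\lesssim\Psi$. Parts (a) and (b) of Theorem 3.1 therefore both reduce to
$$x\gtrsim\Psi+(L\wedge\log(1/\rho))^{2d}.$$
The right-hand side has the order of the minimum in the corollary. ∎

### F.2 Proof of Theorem 4.1

*Upper bound.* Bin each axis into $k=\max\{\lceil2d\Gamma/\rho\rceil,(d+1)^2\}$ equal intervals. Rounding a threshold down to the grid lowers each distribution function by at most $d\Gamma/k\le\rho/2$. The binned laws thus have KS distance at least $\rho/2$. Apply Corollary 3.2 and Theorem 3.1(c) with $m=d+1$ and $L\asymp\log(\Gamma/\rho)$.

*Lower bound.* An owner of a point in $[k]^d$ can privately draw a uniform point from the corresponding cube of side $1/k$. This produces densities at most $k^d$ and preserves the distribution functions at grid points. A protocol for densities therefore yields a protocol on the grid, which is non-interactive if the original is.

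Family II of Appendix E.2, with $m'=1$, $N=\lfloor\rho^{-1/d}/3\rfloor$ and $k=3N$, produces densities at most $2$. Its analysis requires only $3Nm'\le k$, and it gives $n\alpha^2\rho^2\gtrsim\log^{2d}(1/\rho)$.

If $\Gamma\ge(d+1)^{2d}$, also take $k=\lfloor\Gamma^{1/d}\rfloor$. The KS version of Theorem 3.1, with the calculation in Appendix F.1, gives
$$n\alpha^2\rho^2\gtrsim(\log\Gamma)^{2d/(2d+1)}.$$
Without interaction it gives $n\alpha^2\rho^2\gtrsim\log^{2d}\Gamma$. For smaller $\Gamma$, these terms are bounded by a constant and are absorbed by $\log^{2d}(1/\rho)$. ∎
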